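\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem*{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\op}[1]{\Vert #1 \Vert_{\mathrm{op}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\title{A short proof of the Bayes risk formula for\\
semi-supervised multitask learning on Gaussian mixtures}
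\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Couillet derived the asymptotic Bayes risk of semi-supervised
multitask learning on a Gaussian mixture by a cavity argument that assumes
replica symmetry. We give an elementary proof of their formula. A reflection
symmetry yields one linear identity for the posterior mean of the class
centers, and deleting one data point turns this identity into the fixed point
equations. A pigeonhole argument on the sample size then removes the assumption
of replica symmetry. No free energy is computed, and the spherical prior is
treated exactly.
\end{abstract}

\section{INTRODUCTION}

When several classification tasks are related, the data of each can improve the
predictions made in the others. \citet{nc} measured the best possible
improvement in a model where each task is a partially labeled mixture of two
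Gaussians. Their main result expresses the Bayes risk, for sample sizes
proportional to a large dimension, through a system of fixed point equations.

In this work we prove that result, starting from the following observation. If
all labels were known, rotation invariance would force the posterior mean of
the centers into the span of the empirical class means, and the law of large
numbers would give its coefficients. The resulting identity is linear, so it
survives averaging over the unknown labels. What remains is a computation that
involves a single data point.

\medskip
\noindent\textbf{Contributions and related works.}

Our first contribution is a shorter derivation. The argument of \citet{nc},
which they present as not fully rigorous, assumes replica symmetry and replaces
the prior by a Gaussian one. It runs one cavity argument over data points and
another over coordinates, invokes the asymptotic independence of the resulting
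channels, and solves a Gaussian channel with correlated inputs. We keep only the
cavity step over data points (Lemma~\ref{lem:cavity}). The Gaussian
approximation, the second cavity step, the independence claims and the
correlated channel give way to a reflection (Lemma~\ref{lem:linear}) and one
integration by parts. Under the hypotheses of that paper, our proof ends with
Section~\ref{sec:fixed}.

Our second contribution is to dispense with those hypotheses
(Section~\ref{sec:remove}). The closest rigorous result is that of \citet{lm}
for one task with a positive fraction of labels. It starts from the limit of
the mutual information, obtained by adapting the spin glass analysis of
\citet{miolane}, and recovers the overlap through the I-MMSE relation. The
adaptive interpolation theorem of \citet{reeves} offers such a route for several
tasks. It concerns signals with independent rows, and one would still have to
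change the prior, analyze a variational formula, and pass from mutual
information to classification error. We know of no earlier rigorous proof for
several tasks, and ours uses none of these results.

Several ingredients are borrowed. Lemma~\ref{lem:cavity} is the second moment
computation of \citet{lm} and \citet{nc}, recast as a $\chi^2$ bound in the
manner of \citet{is}. Combining a cavity equation with uniqueness of its
solution is familiar from spin glasses at high temperature \citep{talagrand};
see \citet{mrs} for a recent treatment of cavity measures in total variation.
The pigeonhole step is a relative of the pinning lemma \citep{montanari,ckpz},
with additional samples in place of revealed coordinates. The concavity of the
function $F$ below, and the device of a vanishing fraction of revealed labels,
appear in \citet{dam}. The uniqueness argument for monotone concave maps goes
back to \citet{kras}. We prove each of these in the form we need.

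\medskip
\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean or Frobenius norm and
$\op{\cdot}$ the operator norm. We write $X\approx X'$ if $\E\|X-X'\|\to0$ as
the dimension $D$ grows; for bounded variables this is the same as convergence
in probability or in $L^2$. The letter $c$ stands for positive constants
independent of $D$. Vectors are compared coordinatewise, and symmetric matrices
in the semidefinite order $\preceq$. The standard normal distribution function
is $\Phi$, and $\sgn(0)=1$. A dataset is identified with the $\sigma$-field it
generates.

\section{MODEL}

We use the model of \citet{nc}, with the data of each task divided by its noise
level. Fix $T$ tasks, noise levels $\sigma_t>0$ and a correlation matrix $C$,
possibly singular. Put $M_{st}=C_{st}/(\sigma_s\sigma_t)$. The rescaled centers
$W_t=U_t/\sigma_t$ are the columns of a matrix $W\in\R^{D\times T}$ drawn
uniformly from $\{W:W^\top W=M\}$, that is, from the unique law on this set that
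is invariant under orthogonal maps of $\R^D$. Task $t$ has the data points
\[
  Y_{ti}=V_{ti}W_t+Z_{ti},\qquad 1\le i\le N_t,
\]
where $V_{ti}$ is uniform on $\{-1,1\}$ and $Z_{ti}\sim\cN(0,I_D)$. A coin flip
sets $L_{ti}=V_{ti}$ with probability $\eta_t\in[0,1]$, and $L_{ti}=0$
otherwise. The matrix $W$, the classes, the noises and the coins are
independent. The dataset $\cF$ consists of all pairs $(Y_{ti},L_{ti})$, and
$N_t/D\to\alpha_t\in(0,\infty)$. We write $\hat W=\E[W\mid\cF]$ and
$\hat V=\E[V\mid\cF]$.

A classifier $h$ for task $t$ predicts the class $V_{\rm new}$ of a fresh point
of that task from the point and $\cF$. Let
$r(h)=\mathbb P(h\ne V_{\rm new}\mid W,\cF)$. The \emph{Bayes risk} and the
\emph{Bayes risk up to a swap} of the two class names are
\[
  R_t=\inf_h\E\,r(h),\qquad \bar R_t=\inf_h\E\min\{r(h),1-r(h)\}.
\]

\section{RESULTS}

Two definitions are needed for the statement.

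\begin{defn}
Join tasks $s$ and $t$ by an edge if $M_{st}\ne0$. A task is \emph{anchored} if
its connected component contains a task $s$ with $\eta_s>0$.
\end{defn}

\begin{defn}
Let $F(x)=\E\tanh(x+\sqrt{x}Z)$ with $Z\sim\cN(0,1)$, and
$v_t(x)=\eta_t+(1-\eta_t)F(x)$. For $q\in[0,\infty)^T$ set
\[
  \Gamma(q)=\diag\big(\alpha_tv_t(q_t)\big)_{t=1}^T,\qquad
  \Psi_t(q)=\big[M-M(I+\Gamma(q)M)^{-1}\big]_{tt}.
\]
The \emph{stable solution} $q^*$ is the largest fixed point of $\Psi$.
\end{defn}

Lemma~\ref{lem:map} shows that $q^*$ exists and attracts every starting point
with positive coordinates. It also shows that there is no other fixed point when
all tasks are anchored.

\begin{result}
i) For every task $t$, the overlaps
\[
  q_{ut}=\lim_{D\to\infty}\E\|\hat W_t\|^2,\qquad
  q_{vt}=\lim_{D\to\infty}N_t^{-1}\E\|\hat V_t\|^2
\]
exist, and $R_t\to1-\Phi(\sqrt{q_{ut}})$.

ii) With $\Gamma=\diag(\alpha_tq_{vt})_{t=1}^T$, they satisfy
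\begin{equation}\label{eq:fp}
  q_{ut}=\big[M-M(I+\Gamma M)^{-1}\big]_{tt},\qquad
  q_{vt}=\eta_t+(1-\eta_t)F(q_{ut}).
\end{equation}

iii) If $t$ is anchored, then $q_{ut}=q_t^*$. If it is not, then $q_{ut}=0$ and
$\bar R_t\to1-\Phi(\sqrt{q_t^*})$.
\end{result}

\begin{remark}
Parts (i) and (ii) are the main result of \citet{nc} without its assumption of
replica symmetry. That assumption includes the convergence of $\|\hat W_t\|^2$
and $N_t^{-1}\|\hat V_t\|^2$ to constants. These variables are bounded, so the
constants are the overlaps defined here.
\end{remark}

\begin{remark}
Part (iii) makes precise their rule of selecting the stable solution. The
distinction between the two risks is necessary. An unanchored task has $R_t=1/2$
by sign symmetry, as \citet{lm} note for one task, although $q_t^*>0$ when the
noise is small.
\end{remark}

\section{CONSEQUENCES}

\subsection{Supervised learning}
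Suppose that all $\eta_t=1$. Let $\bar Y_t=N_t^{-1}\sum_iV_{ti}Y_{ti}$ and
$\Lambda=\diag(\alpha_t)_{t=1}^T$. Lemma~\ref{lem:linear} then reads
\[
  \hat W_t\approx\tilde Y_t:=\sum_s\big[M\Lambda(I+M\Lambda)^{-1}\big]_{ts}\bar Y_s .
\]
The rule $y\mapsto\sgn\ip{\tilde Y_t,y}$ has conditional error
$1-\Phi(\ip{\tilde Y_t,W_t}/\|\tilde Y_t\|)$, and Section~\ref{sec:proofs} shows
that $\ip{\hat W_t,W_t}\approx\|\hat W_t\|^2\approx q_t^*>0$. So this rule,
which is the algorithm of \citet{nc} on the rescaled data, attains the
asymptotic Bayes risk.

\subsection{Unsupervised learning}
Give the unanchored tasks a fraction $\varepsilon$ of labels. The stable
solution is continuous at $\varepsilon=0$ (Appendix~\ref{app:swap}). Hence, as
$D\to\infty$ and then $\varepsilon\to0$, the Bayes risk of such a task tends to
its asymptotic risk up to a swap without labels. A vanishing fraction of labels
therefore serves only to name the two classes. For one task this is stated by
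\citet{lm}.

\section{CAVITY ARGUMENT}

If the posterior variance of a center is small in every direction, then a fresh
point can be treated as though the center were equal to its posterior mean.

\begin{lemma}\label{lem:cavity}
Let $Y=VW_t+Z$ be a point of task $t$ with $(V,Z)$ independent of $(W,\cG)$. Put
$w=\E[W_t\mid\cG]$ and $\Sigma=\Cov(W_t\mid\cG)$, and suppose that
$\E\op{\Sigma}\to0$. Then

i) $\E[V\mid\cG,Y]\approx\tanh\ip{w,Y}$;

ii) the least probability of error in predicting $V$ from $(\cG,Y)$ is
$\E[1-\Phi(\|w\|)]+o(1)$.
\end{lemma}

\begin{proof}
Work conditionally on $\cG$. Let $p_\pm$ be the density of $Y$ given $V=\pm1$,
and $\gamma_\pm$ that of $\cN(\pm w,I_D)$. Set
$\delta=\int|p_+-\gamma_+|=\int|p_--\gamma_-|$. If $\xi,\xi'$ are independent
copies of $W_t-w$, then $\ip{\xi,\xi'}$ has mean zero and absolute value at most
$4M_{tt}$. The Cauchy--Schwarz inequality and a Gaussian integral give
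\[
  \delta^2\le\int\frac{p_+^2}{\gamma_+}-1=\E e^{\ip{\xi,\xi'}}-1
  \le c\,\E\ip{\xi,\xi'}^2=c\tr\Sigma^2\le cM_{tt}\op{\Sigma}.
\]
The posterior mean of $V$ is $f=(p_+-p_-)/(p_++p_-)$. The function
$g(y)=\tanh\ip{w,y}$ satisfies $(1-g)\gamma_+=(1+g)\gamma_-$, so
\[
  (p_++p_-)(f-g)=(1-g)(p_+-\gamma_+)-(1+g)(p_--\gamma_-).
\]
Thus $\E|f(Y)-g(Y)|\le2\delta$. The least probability of error is
$\frac12\int\min(p_+,p_-)$, which is within $\delta$ of
$\frac12\int\min(\gamma_+,\gamma_-)=1-\Phi(\|w\|)$. Averaging over $\cG$ proves
both claims.
\end{proof}

\section{PROOFS}\label{sec:proofs}

\subsection{A linear identity}

Let $B\in\R^{D\times T}$ have columns $B_t=D^{-1}\sum_iV_{ti}Y_{ti}$. Its
posterior mean $\hat B$ has columns $\hat B_t=D^{-1}\sum_i\hat V_{ti}Y_{ti}$.
Recall that $\Lambda=\diag(\alpha_t)_{t=1}^T$.

\begin{lemma}\label{lem:linear}
$\hat W(I+\Lambda M)\approx\hat BM$.
\end{lemma}

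\begin{proof}
The norms $\|W_t\|$ are fixed. So, given $\cF$ and all the classes $V_{ti}$, the
density of $W$ with respect to its prior is proportional to
$\exp(D\sum_t\ip{B_t,W_t})$. Let $\Pi$ be the orthogonal projection onto the
span of the $B_t$. The reflection $2\Pi-I$ preserves both the prior and this
density, so $W$ and $\Pi W$ have the same conditional mean. Hence
$\hat W=\E[\Pi W\mid\cF]$.

Now $B_t=(N_t/D)W_t+(\sqrt{N_t}/D)\bar Z_t$, where the $\bar Z_t$ are standard
Gaussian vectors independent of each other and of $W$. By the law of large
numbers, $B^\top W\to\Lambda M$ and $B^\top B\to\Lambda+\Lambda M\Lambda\succ0$
in probability. Therefore
\[
  \Pi W=B(B^\top B)^{-1}B^\top W\approx B(I+M\Lambda)^{-1}M=BM(I+\Lambda M)^{-1}.
\]
The convergence holds in $L^1$ because both sides are bounded in $L^2$. Take
conditional expectations given $\cF$.
\end{proof}

\subsection{Fixed point equations and Bayes risk}\label{sec:fixed}

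Consider the following property: whenever $\cG$ is $\cF$, or $\cF$ with the last
pair $(Y_{tN_t},L_{tN_t})$ of one task deleted,
\begin{equation}\label{eq:H}\tag{H}
  \E[W\mid\cG]\approx\hat W
  \qquad\text{and}\qquad
  \E\op{\Cov(W_s\mid\cG)}\to0\quad\text{for all }s.
\end{equation}
Let $Q=\hat W^\top\hat W$, and let $\hat q=(\|\hat W_t\|^2)_{t=1}^T$ be its
diagonal. The matrix $Q$ is random and lies in the compact set of positive
semidefinite matrices with trace at most $\tr M$.

\begin{prop}\label{prop}
If \eqref{eq:H} holds, then
\[
  \hat q\approx\Psi(\hat q),\qquad
  N_t^{-1}\E\|\hat V_t\|^2=\E v_t(\hat q_t)+o(1),\qquad
  R_t=\E\big[1-\Phi(\sqrt{\hat q_t})\big]+o(1).
\]
\end{prop}

\begin{proof}
The third claim is Lemma~\ref{lem:cavity}(ii) with $\cG=\cF$. For the others,
let $(Y,L)$ be the last pair of task $t$ and $V$ its class. Let $\cG$ be the
rest of the data and $w=\E[W_t\mid\cG]$. The conditional variance of
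$\ip{W_s,w}$ given $\cG$ is at most $M_{tt}\op{\Cov(W_s\mid\cG)}$, and likewise
with $\cF$ and $\hat W_t$ in place of $\cG$ and $w$. So \eqref{eq:H} gives
\begin{equation}\label{eq:overlaps}
  \ip{W_s,w}\approx Q_{st},\qquad \|w\|^2\approx\hat q_t,\qquad
  W^\top\hat W\approx Q .
\end{equation}
Put $g=V$ if $L\ne0$, and $g=\tanh\ip{w,Y}$ otherwise. By
Lemma~\ref{lem:cavity}(i), $\hat V_{tN_t}\approx g$.

Given $(W,\cG)$, the variable $\zeta=V\ip{w,Y}$ is Gaussian with mean
$\ip{W_t,w}\approx\hat q_t$ and variance $\|w\|^2\approx\hat q_t$. Write $\E'$
for expectation given $(W,\cG)$. By Lemma~\ref{lem:F}, both $\E'\tanh\zeta$ and
$\E'\tanh^2\zeta$ are $\approx F(\hat q_t)$. In particular
$\E'[Vg]\approx v_t(\hat q_t)$. This proves the second claim, since
$N_t^{-1}\E\|\hat V_t\|^2=\E[V\hat V_{tN_t}]$ by exchangeability. Next, Gaussian
integration by parts gives
\begin{align}
  \E'\big[g\ip{W_s,Y}\big]
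  &=\eta_tM_{st}+(1-\eta_t)\big(M_{st}\,\E'\tanh\zeta
     +\ip{W_s,w}\,\E'[1-\tanh^2\zeta]\big)\notag\\
  &\approx Q_{st}+(M_{st}-Q_{st})\,v_t(\hat q_t).\label{eq:ibp}
\end{align}

Let $\phi$ be a continuous real function of $T\times T$ matrices. By
exchangeability, and because $\ip{W_s,Y}$ is bounded in $L^2$,
\[
  \E\big[\phi(Q)\ip{W_s,\hat B_t}\big]
  =\frac{N_t}{D}\,\E\big[\phi(Q)\hat V_{tN_t}\ip{W_s,Y}\big]
  =\alpha_t\,\E\big[\phi(Q')\,g\ip{W_s,Y}\big]+o(1),
\]
where $Q'\approx Q$ is the Gram matrix of $\E[W\mid\cG]$. As $Q'$ is
$\cG$-measurable, we may insert \eqref{eq:ibp}. In matrix form,
\[
  \E\big[\phi(Q)W^\top\hat B\big]
  =\E\big[\phi(Q)\big(Q\Lambda+(M-Q)\Gamma(\hat q)\big)\big]+o(1).
\]
On the other hand, Lemma~\ref{lem:linear} and \eqref{eq:overlaps} give
$Q+Q\Lambda M\approx W^\top\hat BM$. The terms $Q\Lambda M$ cancel, leaving
\[
  \E[\phi(Q)\Delta(Q)]\to0,\qquad\text{where}\quad
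  \Delta(Q)=Q-(M-Q)\Gamma(\hat q)M .
\]
Taking for $\phi$ each entry of $\Delta$ shows that $\Delta(Q)\approx0$. Finally,
\[
  \Delta(Q)(I+\Gamma(\hat q)M)^{-1}=Q-M+M(I+\Gamma(\hat q)M)^{-1}
\]
has diagonal $\hat q-\Psi(\hat q)$. The inverse exists because
$\Gamma(\hat q)M$ has nonnegative eigenvalues, and it is bounded by compactness.
This proves the first claim.
\end{proof}

\begin{remark}
Under the hypotheses of \citet{nc}, parts (i) and (ii) are now proved. They
assume that $\|\hat W_t\|^2$, $\ip{W_t,\hat W_t}$ and the inner product of two
posterior samples of $W_t$ all tend to $q_{ut}$, and they take this to persist
when one point is deleted. The first half of \eqref{eq:H} then follows from
Pythagoras' theorem. The second follows from
$\E\tr\Sigma^2=\E\ip{\xi,\xi'}^2\to0$, in the notation of
Lemma~\ref{lem:cavity}. Since $\hat q\to q_u$, Proposition~\ref{prop} gives the
risk and \eqref{eq:fp}.
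\end{remark}

\subsection{Removing the assumption}\label{sec:remove}

Suppose first that all tasks are anchored. Let $K=\lfloor D/\log D\rfloor$.
A batch of $K$ points per task suffices to estimate the centers along any one
direction chosen in advance.

\begin{lemma}\label{lem:batch}
For each $t$ there is a function $X_t$ of $K$ pairs $(Y,L)$ from each task such
that $\E[X_t\mid W]=W_t$ and $\Cov(X_t\mid W)\preceq\rho I$, where
$\rho=(\log D)^{O(1)}/D$.
\end{lemma}

\begin{proof}
If $\eta_t>0$, take $X_t=(\eta_tK)^{-1}\sum_{i\le K}L_{ti}Y_{ti}$, for which
$\rho=c/K$. Otherwise proceed by induction along a simple path from a task with
labels to $t$. Let $s$ precede $t$ on the path, so that $X_s$ uses no data of
task $t$, and put
\[
  X_t=\frac1{KM_{st}}\sum_{i\le K}\big(Y_{ti}Y_{ti}^\top-I\big)X_s .
\]
Given $(W,X_s)$, this has mean $W_t\ip{W_t,X_s}/M_{st}$, so
$\E[X_t\mid W]=W_t$. Its conditional variance along a unit vector $e$ is at most
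\[
  cK^{-1}\,\E\big[\ip{e,Y_{t1}}^2\ip{X_s,Y_{t1}}^2\mid W,X_s\big]\le c\|X_s\|^2/K.
\]
If $\rho$ is the bound for $X_s$, then $\E[\|X_s\|^2\mid W]\le M_{ss}+\rho D$.
By the law of total variance, $c\rho+c(1+\rho D)/K$ is a bound for $X_t$.
\end{proof}

Let $\cF^j$ be the nested datasets with $N_t+jK$ points in each task $t$, so
that $\cF^0=\cF$. The numbers $m_j=\E\|\E[W\mid\cF^j]\|^2$ are nondecreasing in
$j$ and lie in $[0,\tr M]$. Call the sequence of sample sizes \emph{regular} if
$m_1-m_{-1}\to0$ as $D\to\infty$.

\medskip
\noindent\textbf{Regular sequences satisfy the Result.}
Let $\cF^{-1}\subset\cG\subset\cF$. By Pythagoras' theorem,
$\E\|\hat W-\E[W\mid\cG]\|^2\le m_1-m_{-1}$. Let $e$ be a $\cG$-measurable unit
top eigenvector of $\Cov(W_t\mid\cG)$. Build $X_t$ from the pairs that $\cF^1$
adds to $\cF$; given $W$, it is independent of $e$. Conditional expectation
minimizes the mean squared error, so
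\begin{align*}
  \E\op{\Cov(W_t\mid\cG)}
  &=\E\ip{e,W_t-\E[W_t\mid\cF^1]}^2+\E\ip{e,\E[W_t\mid\cF^1]-\E[W_t\mid\cG]}^2\\
  &\le\E\ip{e,W_t-X_t}^2+m_1-m_{-1}\;\le\;\rho+m_1-m_{-1}.
\end{align*}
Thus a regular sequence satisfies \eqref{eq:H}, and $\hat q\approx\Psi(\hat q)$.
The vector $\hat q$ is bounded, and $q^*$ is the only fixed point of the
continuous map $\Psi$ (Lemma~\ref{lem:map}). By compactness $\hat q\approx q^*$.
Proposition~\ref{prop} now gives the Result, and in particular
$m_0\to\sum_tq_t^*$.

\medskip
\noindent\textbf{Every sequence is regular.}
Let $J=\lfloor\sqrt{\log D}\rfloor$. By the pigeonhole principle there are
integers $j_+\in[1,J]$ and $j_-\in[-J,-1]$ with
$m_{j_\pm+1}-m_{j_\pm-1}\le2\tr M/J$. The two sequences of sample sizes
$N_t+j_\pm K$ are regular, and they have the same ratios $\alpha_t$ because
$JK=o(D)$. So $m_{j_+}$ and $m_{j_-}$ both tend to $\sum_tq_t^*$, and
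\[
  m_1-m_{-1}\le m_{j_+}-m_{j_-}\to0 .
\]
This proves the Result, together with \eqref{eq:H} and $\hat q\approx q^*$, when
all tasks are anchored.

\medskip
\noindent\textbf{The general case.}
The matrix $M$ is block diagonal over the connected components, so
\eqref{eq:fp} splits into one system per component. Deleting the data of the
unanchored tasks, or labeling them fully, produces a model in which all tasks
are anchored. For an anchored task $t$, the quantities $R_t$,
$\E\|\hat W_t\|^2$ and $N_t^{-1}\E\|\hat V_t\|^2$ lie between their values in
these two models, which have the same limits.

Changing the signs of $W_s$ and $V_{si}$ for all unanchored $s$ preserves their
joint law with the other variables and leaves the data unchanged. For an
unanchored task we therefore have $\hat W_t=0$, $\hat V_t=0$ and $R_t=1/2$. Zero
solves \eqref{eq:fp} on its component, so (i) and (ii) hold in all cases. Of
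part (iii), only the limit of $\bar R_t$ remains, and it is computed in
Appendix~\ref{app:swap}. \qed

\section{CONCLUSION}

The formula of Nguyen and Couillet follows from a reflection symmetry and the
deletion of one data point. Replica symmetry need not be assumed, because the
posterior mean is stable at most sample sizes, and uniqueness of the fixed point
extends this to all of them. The argument relies on the rotation invariance of
the prior and on that uniqueness. It does not address models with several stable
solutions, and we have not sought rates of convergence.

\appendix

\section{The fixed point map}

\begin{lemma}\label{lem:F}
We have $F(x)=\E\tanh^2(x+\sqrt xZ)$ and $F(0)=0$. The function $F$ is
continuous, strictly increasing and strictly concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
Shifting the Gaussian gives
$\E f(x+\sqrt xZ)=e^{-x/2}\,\E[e^{\sqrt xZ}f(\sqrt xZ)]$ for bounded $f$. Both
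$e^y(1-\tanh y)$ and $e^y(1-\tanh^2y)$ have even part $\sech y$, which proves
the first identity. Since $\sech$ is the characteristic function of the density
$\frac12\sech(\pi u/2)$,
\[
  1-F(x)=e^{-x/2}\,\E\sech(\sqrt xZ)
  =\frac12\int_\R e^{-x(1+u^2)/2}\sech(\pi u/2)\,du .
\]
The other claims can be read from this formula.
\end{proof}

\begin{lemma}\label{lem:map}
The map $\Psi$ has a fixed point $q^*$ with the following properties.

i) If $x\le\Psi(x)$, then $x\le q^*$.

ii) For each $\theta\in(0,1)$ there is $\theta'>\theta$ with
$\Psi(\theta q^*)\ge\theta'q^*$.

iii) If all coordinates of $x$ are positive, the iterates $\Psi^n(x)$ converge
to $q^*$.

iv) If all tasks are anchored, $q^*$ is the only fixed point.
\end{lemma}

\begin{proof}
With $f(y)=y/(1+y)$, the vector $\Psi(x)$ is the diagonal of $G(\Gamma(x))$,
where
\[
  G(\Gamma)=M-M(I+\Gamma M)^{-1}=M^{1/2}f(M^{1/2}\Gamma M^{1/2})M^{1/2}.
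\]
Matrix inversion reverses order, and $f(\kappa y)\ge\kappa f(y)$ for
$\kappa\in[0,1]$ and $y\ge0$. For such $\kappa$,
\begin{equation}\label{eq:G}
  \Gamma'\succeq\kappa\Gamma\succeq0\quad\Longrightarrow\quad
  G(\Gamma')\succeq\kappa\,G(\Gamma).
\end{equation}
In particular $\Psi$ is nondecreasing. It is also continuous, and
$0\le\Psi\le\lambda:=(M_{tt})_{t=1}^T$. So $\Psi^n(\lambda)$ decreases to a
fixed point $q^*$, and $\limsup\Psi^n(x)\le q^*$ for every $x$.

(i) Here $x\le\Psi^n(x)$ for all $n$.

(ii) By Lemma~\ref{lem:F}, $v_s(\theta q_s^*)>\theta v_s(q_s^*)$ whenever
$v_s(q_s^*)>0$. Hence $\Gamma(\theta q^*)\succeq\theta'\Gamma(q^*)$ for some
$\theta'\in(\theta,1]$, and \eqref{eq:G} applies.

(iii) Let $p=\liminf\Psi^n(x)$, and let $\theta\in[0,1]$ be maximal with
$p\ge\theta q^*$. We have $x\ge\theta_0q^*$ for some $\theta_0\in(0,1)$, and
$\Psi$ preserves this inequality by (ii), so $\theta>0$. Monotonicity and
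continuity give $p\ge\Psi(p)\ge\Psi(\theta q^*)$, so (ii) forces $\theta=1$.

(iv) Since $f(y)\ge cy$ on bounded intervals of $[0,\infty)$, we have
$\Psi_t(x)\ge c\sum_sM_{st}^2\alpha_sv_s(x_s)$. At a fixed point $x$, the
conditions $v_s(x_s)>0$ and $M_{st}\ne0$ therefore imply $x_t>0$ and
$v_t(x_t)>0$. Positivity spreads from the tasks with $\eta_s>0$ to all tasks,
and (iii) gives $x=q^*$.
\end{proof}

\section{The risk up to a swap}\label{app:swap}

Let $t$ be unanchored. The \emph{$\varepsilon$-model} is obtained by revealing
each label of the unanchored tasks independently with probability
$\varepsilon>0$. All its tasks are anchored. Its stable solution
$q^\varepsilon$ is at least $q^*$ by Lemma~\ref{lem:map}(i), and each limit
point as $\varepsilon\to0$ is a fixed point of $\Psi$. Thus
$q^\varepsilon\to q^*$.

\subsection{Lower bound}
Let $h$ be a classifier in the original model. Take $K$ further pairs
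$(Y_i,L_i)$ of task $t$ in the $\varepsilon$-model, and set
$A=(\varepsilon K)^{-1}\sum_iL_ih(Y_i)$. Given $(W,\cF)$, this has mean
$a=1-2r(h)$ and variance at most $1/(\varepsilon K)$. The classifier $\sgn(A)h$
has conditional error at most $\min\{r(h),1-r(h)\}+|A-a|$. So
$\bar R_t+(\varepsilon K)^{-1/2}$ is at least the Bayes risk of an
$\varepsilon$-model with the same ratios $\alpha_s$. Letting $D\to\infty$ and
then $\varepsilon\to0$ gives $\liminf\bar R_t\ge1-\Phi(\sqrt{q_t^*})$.

\subsection{Upper bound}
Fix $\theta\in(0,1)$, take $\theta'$ from Lemma~\ref{lem:map}(ii), and let
$\kappa=\theta/\theta'<1$. Constants below may depend on $\theta$ but not on
$\varepsilon$. Let $\cF_k$ be $\cF$ with only the first $k$ points of task $t$
kept. Let $L'$ collect the added label variables. Its entropy is at most
$c\tau D$, where $\tau$ is the entropy of
$(\varepsilon/2,\varepsilon/2,1-\varepsilon)$. The chain rule for mutual
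information gives $\sum_{k<N_t}I(L';Y_{t,k+1}\mid\cF_k)\le c\tau D$. For large
$D$, some $k\in[\kappa N_t,N_t)$ therefore satisfies
\begin{equation}\label{eq:info}
  I(L';Y_{t,k+1}\mid\cF_k)\le c\tau .
\end{equation}
Pass to a subsequence on which $\bar R_t$ tends to its upper limit and $k/D$
converges. Let $\cG$ be $\cF_k$ together with the added labels of its points,
and put $w=\E[W_t\mid\cG]$ and $\Sigma=\Cov(W_t\mid\cG)$. Then $\cG$ is a
dataset of the $\varepsilon$-model with ratio at least $\kappa\alpha_t$ in task
$t$. By \eqref{eq:G}, its fixed point map satisfies
$\tilde\Psi(\theta q^*)\ge\kappa\Psi(\theta q^*)\ge\theta q^*$. Hence
Lemma~\ref{lem:map}(i) and Section~\ref{sec:remove} give
\begin{equation}\label{eq:eps}
  \E\op{\Sigma}\to0,\qquad
  \|w\|^2\approx\tilde q_t\quad\text{for a constant }\tilde q_t\ge\theta q_t^* .
\end{equation}

Let $p$ and $p'$ be the conditional densities of $Y_{t,k+1}$ given $\cG$ and
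given $\cF_k$. Their second moment matrices are $I+ww^\top+\Sigma$ and $I+S$,
where $S=\E[W_tW_t^\top\mid\cF_k]$. The squared Hellinger distance is at most
the Kullback--Leibler divergence, so for every unit vector $u$,
\[
  \Big(\int\ip{u,y}^2(p-p')\Big)^2
  \le\int\ip{u,y}^4\big(\sqrt p+\sqrt{p'}\big)^2\int\big(\sqrt p-\sqrt{p'}\big)^2
  \le c\,\mathrm{KL}(p\,\|\,p').
\]
The mean of this divergence is at most the left side of \eqref{eq:info}. Thus
$\beta=\op{S-ww^\top}$ satisfies $\E\beta\le c\sqrt\tau+o(1)$.

Let $e$ be a unit top eigenvector of $S$, which depends on the original data
only. Then
\[
  \ip{e,w}^2\ge\op{S}-\beta\ge\|w\|^2-2\beta,\qquad
  \E\ip{e,W_t-w}^2\le\E\op{\Sigma}.
\]
Up to a swap, the classifier $y\mapsto\sgn\ip{e,y}$ has conditional error
$1-\Phi(|\ip{e,W_t}|)$. Since $\Phi$ is increasing and Lipschitz,
\eqref{eq:eps} yields
\[
  \limsup\bar R_t\le1-\Phi\big(\sqrt{\theta q_t^*}\big)+c\tau^{1/4}.
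\]
Let $\varepsilon\to0$, so that $\tau\to0$, and then let $\theta\to1$. \qed

\end{document}
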